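\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{A Short Proof of the Optimality of the Neyman-Pearson-Like Test
for Zero-Rate Multiterminal Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Watanabe constructed a Neyman-Pearson-like test for zero-rate multiterminal
hypothesis testing. He proved that it attains the optimal trade-off of error
exponents, and that it is second-order optimal among symmetric schemes.
We give a short, self-contained proof of these results. The test statistic is
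obtained by minimizing one strictly convex function. The converses of both
regimes follow from one non-asymptotic bound, which rests on a
reverse hypercontractive inequality that we prove in a few lines. The argument
needs no information geometry, no estimates of type classes, and no blowing-up
lemma. It also extends the second-order converse to all schemes that send
$o(\sqrt n)$ bits.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

When a single observer tests $P$ against $Q$, the best strategy is to compare
the sum of the log-likelihood ratios with a threshold. The asymptotic analysis
of this test is short. Both hypotheses are tilted to a common distribution
proportional to $P^{1-s}Q^{s}$, and a change of measure gives the error
exponents \cite{Blahut}. At $s=0$, the central limit theorem gives the
second-order term \cite{Strassen}.

In the zero-rate multiterminal problem, the components $X^n$ and $Y^n$ of the
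observation are held by different terminals, and each terminal sends $o(n)$ bits
to a decoder. Han \cite{Han} and Shalaby-Papamarcou \cite{SP} showed that the
optimal type II exponent is the projected relative entropy $E(P\|Q)$, whose
geometry was described by Amari-Han \cite{AH}. The trade-off between the two
exponents was achieved by Han-Kobayashi \cite{HK}, and the matching converse is
in \cite{HA}.

In \cite{W}, Watanabe found a proxy $\Lambda_\lambda$ of the log-likelihood
ratio whose empirical average can be computed from the two marginal types. His
main result is that thresholding this average is optimal in the large deviation
regime \cite[Theorem 6]{W} and, among symmetric schemes, in the second-order
regime \cite[Theorem 7]{W}. The proxy comes from a structure theorem for the
optimizers of the exponent \cite[Theorem 4]{W}, proved through information
projections and their supporting hyperplanes. The second-order converse rounds
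optimizers to joint types, differentiates $E(\cdot\|Q)$ in expectation
coordinates, and applies a Taylor expansion. The large deviation converse is
quoted from \cite{HA}.

In this paper we prove these three theorems, together with the quoted converse,
by following the single-observer argument. Two modifications are enough.
\begin{itemize}
\item The hypotheses are tilted, along a function $u(x)+v(y)$, until they have
the same \emph{marginals}. This function is the minimizer of a strictly convex
function (Lemma~\ref{lem:tilt}), and it is exactly the proxy of \cite{W}.
\item The two tilted distributions are now different, but a decoder sees only
rectangles $A\times B$, and a rectangle that is not too unlikely under one of
them is not too unlikely under the other (Lemma~\ref{lem:rect}).
\end{itemize}
Apart from calculus and elementary probability, the only result that we import
is the Berry-Esseen theorem. Since the converse does not use symmetry, it
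applies to every scheme that sends $o(\sqrt n)$ bits. To our knowledge this
extension is new. It bears on the question, raised at the end of \cite{W}, of
how to formulate the second-order problem for general schemes.

Let us state where the ingredients come from. For $s=0$, Lemma~\ref{lem:tilt}
is matrix scaling \cite{Sinkhorn}, and \eqref{eq:idQ} below is Csisz\'ar's
Pythagorean identity \cite{Csiszar}. Choosing a test statistic by minimizing
exponential moments is familiar from \cite{FHT,GJN}. The exponent is written as
a minimum over pairs of distributions in \cite[Eq.~(40)]{WK}. The reduction to
one rectangle is the first step of the converse in \cite{SP}, which continues
with the blowing-up lemma. Lemma~\ref{lem:rect} is a weak form of the reverse
hypercontractivity of Borell \cite{Borell} and Mossel-Oleszkiewicz-Sen
\cite[Section 8]{MOS}; we prove it directly because its exponent is immaterial
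here. Reverse hypercontractivity was developed as a replacement for the
blowing-up lemma by Liu-van Handel-Verd\'u \cite{LvHV}. It was applied to tests
with a comparator by Polyanskiy \cite{Pol}, and to zero-rate quantum testing
against a product alternative by Sreekumar {\em et al.} \cite{SHCB}. Our two
achievability calculations are the standard ones, as in \cite{W}.

Section~\ref{sec:form} formulates the problem, and Section~\ref{sec:prelim}
proves the two lemmas. Section~\ref{sec:scheme} derives the structure theorem
and describes the test. Sections~\ref{sec:ldp} and \ref{sec:second} treat the
large deviation and second-order regimes, and Section~\ref{sec:concl} concludes.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Problem Formulation}\label{sec:form}

\subsection{Notation}

The alphabets $\cX$ and $\cY$ are finite, logarithms are natural,
$D(\cdot\|\cdot)$ is the relative entropy, and $\Phi$ is the standard normal
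distribution function. For a measure $R$ and a function $f$ on $\cX\times\cY$,
we write $R[f]:=\sum_{x,y}R(x,y)f(x,y)$. The marginals of $R$ are $R_X$ and
$R_Y$, and its $n$-fold product is $R^n$.

A function of the form $u(x)+v(y)$ is called \emph{additive}, and $\cA$ is the
vector space of additive functions. We write $R\sim S$ if $R_X=S_X$ and
$R_Y=S_Y$. Equivalently,
\begin{equation}\label{eq:sim}
R\sim S\quad\Longleftrightarrow\quad R[f]=S[f]\ \text{ for all } f\in\cA .
\end{equation}

\subsection{Multiterminal Hypothesis Testing}

As in \cite{W}, the null hypothesis $P$ and the alternative $Q$ are positive
distributions on $\cX\times\cY$. A scheme $T_n$ consists of encoders
$\cX^n\to\cM_1$ and $\cY^n\to\cM_2$, and of a decoder that accepts or rejects
the null hypothesis on the basis of the two messages. If
$\cD\subseteq\cX^n\times\cY^n$ is the acceptance region, the error probabilities
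are
\[
\alpha[T_n]:=P^n(\cD^c),\qquad \beta[T_n]:=Q^n(\cD).
\]
We discard unused messages and put $M_n:=|\cM_1||\cM_2|$. A sequence of schemes
is \emph{zero-rate} if $\log M_n=o(n)$. It is \emph{symmetric} if each message
depends only on the type of the encoder's input; in that case
$M_n\le(n+1)^{|\cX|+|\cY|}$.

For a distribution $R$ and a positive distribution $S$, the projected relative
entropy is
\[
E(R\|S):=\min_{R'\sim R}D(R'\|S).
\]
For $r\ge0$, the Han-Kobayashi exponent is
\begin{equation}\label{eq:F}
F(r):=\min\{D(Q'\|Q): P'\sim Q',\ D(P'\|P)\le r\},
\end{equation}
where the minimum is over pairs of distributions $(P',Q')$. Eliminating $P'$ or
$Q'$ gives the two expressions used in \cite{W},
\begin{equation}\label{eq:F2}
F(r)=\min\{D(Q'\|Q):E(Q'\|P)\le r\}=\min\{E(P'\|Q):D(P'\|P)\le r\}.
\end{equation}
Their optimizers are, respectively, the second and the first components of the
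optimal pairs in \eqref{eq:F}. By definition, $F$ is nonincreasing,
$F(0)=E(P\|Q)$, and $F(r)=0$ if and only if $r\ge E(Q\|P)$. Hence
\[
\lambda(r):=F(r)-r
\]
is strictly decreasing, with $\lambda(0)=E(P\|Q)$ and
$\lambda(E(Q\|P))=-E(Q\|P)$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{sec:prelim}

\subsection{Tilting to Equal Marginals}

\begin{lemma}\label{lem:tilt}
For each $s\in[0,1]$, there is exactly one $\ell_s\in\cA$ such that
\begin{equation}\label{eq:balance}
Pe^{-s\ell_s}\sim Qe^{(1-s)\ell_s},
\end{equation}
and $\ell_s$ is continuous in $s$.
\end{lemma}
\begin{proof}
For $f\in\cA$, let
\[
L_s(f):=\sum_{x,y}\int_0^{f(x,y)}\big(Q(x,y)e^{(1-s)t}-P(x,y)e^{-st}\big)\,dt .
\]
Each integrand has a positive derivative in $t$, and it changes sign at
$t=\log(P(x,y)/Q(x,y))$. Thus $L_s$ has a positive definite Hessian and tends to
$+\infty$ as $\|f\|\to\infty$, so it has exactly one critical point on $\cA$. By
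\eqref{eq:sim}, the equation for a critical point is \eqref{eq:balance}. Since
the Hessian is invertible, the implicit function theorem gives continuity.
\end{proof}

The two sides of \eqref{eq:balance} have the same total mass $e^{-c_s}$.
Normalizing them, we obtain positive distributions
\begin{equation}\label{eq:pair}
P_s:=Pe^{c_s-s\ell_s},\qquad Q_s:=Qe^{c_s+(1-s)\ell_s},\qquad P_s\sim Q_s .
\end{equation}
Define the continuous functions
\[
\lambda_s:=P_s[\ell_s]=Q_s[\ell_s],\qquad r_s:=D(P_s\|P),\qquad F_s:=D(Q_s\|Q).
\]
By \eqref{eq:pair}, $r_s=c_s-s\lambda_s$ and $F_s=c_s+(1-s)\lambda_s$. Therefore
$\lambda_s=F_s-r_s$ and
\begin{equation}\label{eq:llr}
\log\frac{P_s}{P}=r_s-s(\ell_s-\lambda_s),\qquad
\log\frac{Q_s}{Q}=F_s+(1-s)(\ell_s-\lambda_s).
\end{equation}
We use \eqref{eq:llr} in two ways. First, if $P'\sim Q'$ and
$d:=P'[\ell_s]-\lambda_s=Q'[\ell_s]-\lambda_s$, then taking expectations gives
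\begin{align}
D(P'\|P)&=r_s-sd+D(P'\|P_s),\label{eq:idP}\\
D(Q'\|Q)&=F_s+(1-s)d+D(Q'\|Q_s).\label{eq:idQ}
\end{align}
Second, with $W_s:=\sum_{i=1}^n(\ell_s(x_i,y_i)-\lambda_s)$, summing over
coordinates gives
\begin{equation}\label{eq:change}
P^n=P_s^n\,e^{-nr_s+sW_s},\qquad Q^n=Q_s^n\,e^{-nF_s-(1-s)W_s}.
\end{equation}

At $s=0$, we have $c_0=0$ and $P_0=P$. Taking $P'=P$ makes $d=0$, so
\eqref{eq:idQ} shows that $Q_0$ is the unique optimizer $P^*$ of $E(P\|Q)$.
Likewise $Q_1=Q$, and \eqref{eq:idP} shows that $P_1$ is the unique optimizer
$Q^*$ of $E(Q\|P)$. Thus
\begin{equation}\label{eq:ends}
\begin{aligned}
\ell_0&=\log(P^*/Q), & r_0&=0, & \lambda_0&=F_0=E(P\|Q),\\
\ell_1&=-\log(Q^*/P), & r_1&=E(Q\|P), & \lambda_1&=-E(Q\|P).
\end{aligned}
\end{equation}

\subsection{Probability of Rectangles}

\begin{lemma}\label{lem:rect}
Let $S$ be a positive distribution on $\cX\times\cY$, and let
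$q:=1+\lceil1/\min S\rceil$. For all $n$, $A\subseteq\cX^n$, and
$B\subseteq\cY^n$,
\[
S^n(A\times B)\ge\big(S_X^n(A)\,S_Y^n(B)\big)^q .
\]
\end{lemma}
\begin{proof}
We claim that nonnegative functions $u(x)$ and $v(y)$ satisfy
\begin{equation}\label{eq:one}
S[(uv)^q]\ge(S[u]\,S[v])^q .
\end{equation}
We may assume $S[u]=S[v]=1$. Write $\max u=1+\xi$ and $\max v=1+\eta$, where
$\xi,\eta\ge0$. Expanding $S[(1+\xi-u)(1+\eta-v)]\ge0$ gives
$S[uv]-1\ge-\xi\eta$. Bernoulli's inequality $(uv)^q\ge1+q(uv-1)$ holds at every
point. At a point where $u$ and $v$ are both maximal, the binomial theorem
improves it by $\binom q2(\xi+\eta)^2\ge q(q-1)\xi\eta$. Hence
\[
S[(uv)^q]\ge1-q\xi\eta+(\min S)\,q(q-1)\xi\eta\ge1,
\]
which is \eqref{eq:one}.

We now use induction on $n$, the case $n=0$ being trivial. Let $A_x$ and $B_y$
be the sections of $A$ and $B$ at last letters $x$ and $y$. Put
$u(x):=S_X^{n-1}(A_x)$ and $v(y):=S_Y^{n-1}(B_y)$. Then
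\[
S^n(A\times B)=\sum_{x,y}S(x,y)\,S^{n-1}(A_x\times B_y)\ge S[(uv)^q]
\ge\big(S_X^n(A)\,S_Y^n(B)\big)^q. \qedhere
\]
\end{proof}

The following consequence is the only converse bound that we need.

\begin{proposition}\label{prop:conv}
Fix $s\in[0,1]$, and let $q$ be the exponent of Lemma~\ref{lem:rect} for
$S=Q_s$. For any scheme $T_n$ and any real $\gamma$,
\[
\beta[T_n]\ge e^{-nF_s-(1-s)\gamma}\Big(\frac{p}{N_n}\Big)^{2q},
\]
where $p:=P_s^n(\cD\cap\{W_s\le\gamma\})$ and $N_n:=M_n(n+1)^{|\cX|+|\cY|}$.
\end{proposition}
\begin{proof}
Assume $p>0$. The two messages and the two marginal types partition
$\cX^n\times\cY^n$ into at most $N_n$ rectangles. On each of them the decision
is constant, and so is $W_s$, because $\ell_s$ is additive. Thus some rectangle
$A\times B\subseteq\cD\cap\{W_s\le\gamma\}$ has $P_s^n(A\times B)\ge p/N_n$. The
marginal probabilities of $A$ and of $B$ are then at least $p/N_n$ under
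$P_s^n$, and hence also under $Q_s^n$. Lemma~\ref{lem:rect} gives
$Q_s^n(A\times B)\ge(p/N_n)^{2q}$. Since $\beta[T_n]\ge Q^n(A\times B)$, the
claim follows from \eqref{eq:change}.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Neyman-Pearson-Like Testing Scheme}\label{sec:scheme}

We now identify $\ell_s$ with the proxy of \cite{W}. That paper works with the
family $\mathcal{E}(\theta^{\mathsf{xy}}(Q))$ of positive distributions $\hat Q$
having the same cross ratios as $Q$. For $g=\log(\hat Q/Q)$, this condition reads
$g(x,y)=g(x,0)+g(0,y)-g(0,0)$, where $0$ is a fixed letter; that is, $g$ is
additive. The next theorem is therefore \cite[Theorem 4]{W}.

\begin{theorem}\label{thm:structure}
Let $0<r<E(Q\|P)$ and $\lambda=\lambda(r)$. Then \eqref{eq:F} has a unique
optimal pair $(P^\lambda,Q^\lambda)$, and $D(P^\lambda\|P)=r$. It is the only
pair $(\hat P,\hat Q)$ of positive distributions for which $h:=\log(\hat P/P)$
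and $g:=\log(\hat Q/Q)$ are additive and
\begin{enumerate}
\item[(a)] $h=ag+b$ for some constants $a\ne0$ and $b$;
\item[(b)] $D(\hat Q\|Q)-D(\hat P\|P)=\lambda$;
\item[(c)] $\hat P\sim\hat Q$;
\item[(d)] $Q[\Lambda]<\lambda<P[\Lambda]$, where $\Lambda:=g-h$.
\end{enumerate}
Moreover, every $\lambda\in(-E(Q\|P),E(P\|Q))$ arises from exactly one such $r$.
\end{theorem}
\begin{proof}
Let $0<s<1$. If $P'\sim Q'$ and $D(P'\|P)\le r_s$, then \eqref{eq:idP} gives
$sd\ge D(P'\|P_s)$, and \eqref{eq:idQ} gives
\[
D(Q'\|Q)\ge F_s+\frac{1-s}{s}D(P'\|P_s)+D(Q'\|Q_s).
\]
So $(P_s,Q_s)$ is the unique optimal pair for $r_s$, and we have $F(r_s)=F_s$
and $\lambda(r_s)=\lambda_s$. By \eqref{eq:ends} and continuity, $r_s$ takes
every value in $(0,E(Q\|P))$ and $\lambda_s$ takes every value in
$(-E(Q\|P),E(P\|Q))$. As $\lambda(\cdot)$ is strictly decreasing, this proves
the first and the last assertions.

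Next, consider any pair with additive $h$ and $g$ that satisfies (b) and (c) and
has the form
\begin{equation}\label{eq:form}
h=c-s\Lambda,\qquad g=c+(1-s)\Lambda
\end{equation}
for real $s$ and $c$. Then
$\hat P[\Lambda]=\hat Q[\Lambda]=\hat Q[g]-\hat P[h]=\lambda$, and so
\begin{equation}\label{eq:sign}
\begin{aligned}
s\,(P[\Lambda]-\lambda)&=\hat P[h]-P[h]=D(\hat P\|P)+D(P\|\hat P),\\
(1-s)(\lambda-Q[\Lambda])&=\hat Q[g]-Q[g]=D(\hat Q\|Q)+D(Q\|\hat Q).
\end{aligned}
\end{equation}

The optimal pair is $(P_s,Q_s)$ with $r_s=r$ and $0<s<1$. It satisfies (b), (c),
and \eqref{eq:form} with $\Lambda=\ell_s$, and hence (a) with $a=-s/(1-s)$. It
satisfies (d) by \eqref{eq:sign}, because $r>0$ and $F(r)>0$.

Conversely, let a pair satisfy the conditions of the theorem. By (d), $\Lambda$
is not constant, so $a\ne1$. Then (a) gives \eqref{eq:form} with
$s=a/(a-1)\notin\{0,1\}$, and (d) and \eqref{eq:sign} force $0<s<1$. By (c) and
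the uniqueness in Lemma~\ref{lem:tilt}, $\Lambda=\ell_s$, so the pair is
$(P_s,Q_s)$. Finally, (b) says that $\lambda(r_s)=\lambda(r)$, whence $r_s=r$.
\end{proof}

In \cite{W}, the proxy $\Lambda_\lambda$ is defined to be
$\log(Q^\lambda/Q)-\log(P^\lambda/P)$ for $-E(Q\|P)<\lambda<E(P\|Q)$. It is
$\log(P^*/Q)$ at the upper endpoint and $-\log(Q^*/P)$ at the lower one. By the
above proof and \eqref{eq:ends}, in all three cases $\Lambda_\lambda=\ell_s$ for
an $s$ with $\lambda_s=\lambda$. The Neyman-Pearson-like test
$T_n^{\lambda,\tau}$ accepts the null hypothesis if and only if
\[
\frac1n\sum_{i=1}^n\Lambda_\lambda(x_i,y_i)>\tau .
\]
Since $\Lambda_\lambda$ is additive, the left side is a function of the two
marginal types. The test is therefore realized by the symmetric scheme in which
the encoders send these types, which is the content of \cite[Theorem 5]{W}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
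\section{Large Deviation Regime}\label{sec:ldp}

The first half of the next theorem is \cite[Theorem 6]{W}. The second half is
the converse of \cite{HA}, which shows that the test is optimal.

\begin{theorem}\label{thm:ldp}
Let $-E(Q\|P)<\lambda<E(P\|Q)$ and $r=D(P^\lambda\|P)$. For every $n$,
\[
\alpha[T_n^{\lambda,\lambda}]\le e^{-nr},\qquad
\beta[T_n^{\lambda,\lambda}]\le e^{-nD(Q^\lambda\|Q)}=e^{-nF(r)} .
\]
Conversely, every zero-rate sequence with
$\liminf_n-\frac1n\log\alpha[T_n]\ge r$ satisfies
$\limsup_n-\frac1n\log\beta[T_n]\le F(r)$.
\end{theorem}
\begin{proof}
Let $t\in(0,1)$ be the smallest number with $r_t=r$. The test accepts exactly
when $W_t>0$. Summing the two identities \eqref{eq:change} over $\{W_t\le0\}$
and $\{W_t>0\}$, respectively, gives the two bounds.

For the converse, fix $0\le s<t$, so that $r_s<r$, and let $\gamma=n^{2/3}$. By
\eqref{eq:change}, the quantity $p$ of Proposition~\ref{prop:conv} satisfies
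\[
p\ge P_s^n(|W_s|\le\gamma)-e^{nr_s+\gamma}\alpha[T_n].
\]
The first term tends to $1$ by Chebyshev's inequality, and the second tends to
$0$ by assumption. Since $\log N_n=o(n)$, Proposition~\ref{prop:conv} gives
$\limsup_n-\frac1n\log\beta[T_n]\le F_s$. As $s\uparrow t$, we have
$F_s\to F_t=F(r)$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Second-Order Analysis}\label{sec:second}

This section uses only the case $s=0$ of Section~\ref{sec:prelim}. Write
$E:=E(P\|Q)$, and let $\jmath:=\log(P^*/Q)=\ell_0$ be the projected relative
entropy density. By \eqref{eq:ends}, its mean under $P$ is $E$; let $V$ be its
variance under $P$. For $0<\varepsilon<1$, let $G_{\mathsf s}(\varepsilon)$ be
the supremum of
\[
\liminf_{n\to\infty}\frac{-\log\beta[T_n]-nE}{\sqrt n}
\]
over symmetric sequences with $\limsup_n\alpha[T_n]\le\varepsilon$. Let
$G(\varepsilon)\ge G_{\mathsf s}(\varepsilon)$ be the same supremum with
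symmetry replaced by $\log M_n=o(\sqrt n)$. The following theorem contains
\cite[Theorem 7 and Remark 6]{W}.

\begin{theorem}\label{thm:second}
For every $0<\varepsilon<1$,
\[
G_{\mathsf s}(\varepsilon)=G(\varepsilon)=\sqrt V\,\Phi^{-1}(\varepsilon).
\]
If $V>0$, there are thresholds $\tau_n$ such that, for all large $n$, we have
$\alpha[T_n^{E,\tau_n}]\le\varepsilon$ and
\begin{equation}\label{eq:third}
-\log\beta[T_n^{E,\tau_n}]\ge nE+\sqrt{nV}\,\Phi^{-1}(\varepsilon)
+\tfrac12\log n+O(1).
\end{equation}
\end{theorem}

\subsection{Proof of Achievability}

If $V=0$, then $\jmath$ is constant, so $P^*=Q$, $\jmath=0$, and $E=0$. Always
accepting then gives $G_{\mathsf s}(\varepsilon)\ge0$.\footnote{In this case the
test statistic vanishes, and $\alpha[T_n^{E,\tau}]\le\varepsilon$ forces
$\beta[T_n^{E,\tau}]=1$. Thus the assumption $V>0$, which is tacit in
\cite[Remark 6]{W}, is needed for \eqref{eq:third}.}

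Let $V>0$. We use the Berry-Esseen theorem \cite[Section XVI.5]{Feller}: for
i.i.d.\ bounded nonconstant variables, the distribution function of the
standardized sum of $n$ terms is uniformly within $K/\sqrt n$ of $\Phi$, where
$K$ depends only on the law of one term. With the constant $K$ of $\jmath$ under
$P$, put
\[
\gamma_n:=\sqrt{nV}\,\Phi^{-1}\big(\varepsilon-K/\sqrt n\big)
=\sqrt{nV}\,\Phi^{-1}(\varepsilon)+O(1),\qquad \tau_n:=E+\gamma_n/n .
\]
The test accepts exactly when $W_0>\gamma_n$, so its type I error probability is
at most $\varepsilon$. The variable $\jmath$ is also nonconstant under $Q_0$.
Hence the same theorem gives a constant $K'$ with
$Q_0^n(t<W_0\le t+1)\le K'/\sqrt n$ for all $t$. As in \cite[Lemma 47]{PPV}, we
cut $(\gamma_n,\infty)$ into unit intervals. By \eqref{eq:change},
\[
\beta[T_n^{E,\tau_n}]\le\sum_{k\ge0}e^{-nE-\gamma_n-k}\,\frac{K'}{\sqrt n}
\le\frac{2K'}{\sqrt n}\,e^{-nE-\gamma_n}.
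\]
This proves \eqref{eq:third}, and thus
$G_{\mathsf s}(\varepsilon)\ge\sqrt V\,\Phi^{-1}(\varepsilon)$.

\subsection{Proof of Converse}

Let $\log M_n=o(\sqrt n)$ and $\limsup_n\alpha[T_n]\le\varepsilon$, and fix
$\rho>\sqrt V\,\Phi^{-1}(\varepsilon)$. Apply Proposition~\ref{prop:conv} with
$s=0$ and $\gamma=\rho\sqrt n$. Since $P_0=P$,
\[
p\ge P^n(W_0\le\rho\sqrt n)-\alpha[T_n].
\]
The first term tends to $\Phi(\rho/\sqrt V)>\varepsilon$ if $V>0$, and it equals
$1$ if $V=0$. So $p$ is eventually bounded away from zero, and
\[
-\log\beta[T_n]\le nE+\rho\sqrt n+2q\log N_n+O(1)=nE+\rho\sqrt n+o(\sqrt n).
\]
Therefore $G(\varepsilon)\le\sqrt V\,\Phi^{-1}(\varepsilon)$, which completes
the proof of Theorem~\ref{thm:second}. \hfill$\square$

\begin{remark}
If $P\ne P^*$, the condition $\log M_n=o(\sqrt n)$ cannot be relaxed to
$O(\sqrt n)$. We adapt the example in \cite[Section VIII]{W}. By \eqref{eq:idQ},
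$\Delta:=D(P\|Q)-E=D(P\|P^*)>0$. For $\kappa>0$, let each encoder send its first
$k=\lceil\kappa\sqrt n\rceil$ letters and the type of the rest. Accept when
\[
U:=\sum_{i\le k}\log\frac{P(x_i,y_i)}{Q(x_i,y_i)}+\sum_{i>k}\jmath(x_i,y_i)
>nE+\rho\sqrt n .
\]
Since $e^U$ has mean one under $Q^n$, the type II error probability is at most
$e^{-nE-\rho\sqrt n}$. Under $P^n$, the law of $(U-nE)/\sqrt n$ tends to a normal
law with mean $\kappa\Delta$ and variance $V$. Thus every
$\rho<\sqrt V\,\Phi^{-1}(\varepsilon)+\kappa\Delta$ is achievable.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusion and Discussion}\label{sec:concl}

We have derived the Neyman-Pearson-like test and both of its optimality
properties from Lemmas~\ref{lem:tilt} and \ref{lem:rect}. The first lemma also
explains why the proxy depends on a parameter. Over all functions, $L_s$ is
minimized by $\log(P/Q)$ for every $s$. Separate encoding restricts the
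minimization to additive functions, and the restricted minimizer can move
with $s$.

For symmetric schemes, Proposition~\ref{prop:conv} loses a term of order
$\log n$, with a constant that depends on the distributions. It therefore does
not decide whether the coefficient $\frac12$ in \eqref{eq:third} is optimal. Nor
does it determine the second-order term when the number of bits is of order
exactly $\sqrt n$.

\end{document}
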